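# A Halving Proof of the Risk Bound for Adversarially Corrupted Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with $K$ experts when the learner sees corrupted losses and pays the true ones. One expert has zero true loss, and the feedback on each expert may be altered by a total of $C$. A recent theorem states that exponential weights with doubling restarts has risk $O((C+1)\log(e+C)\log K)$ without being told $C$. We give a short elementary proof, for the same algorithm under the same assumptions, with explicit constants. The learner pays $O(C+1)$ each time its total weight halves, and this happens $O(\log K)$ times between restarts. As a complement, we show that the factor $\log C$ can be reduced to $\log C/\log\log C$, and no further in a bound that holds for all $K$.

## 1 Introduction

In learning from expert advice (Cesa-Bianchi & Lugosi, 2006), the losses that guide the learner are normally the losses it pays. The "nasty experts" model of Papagiannis et al. (2025) separates the two. An adversary may distort the reported losses of *each* expert by a total of $C$, and the learner's *risk* is its cumulative true loss. Because the budgets are separate, the adversary can attack whichever experts the learner currently favors and then move on to others.

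Assuming that some expert has zero true loss, Papagiannis et al. (2025) showed that the minimax risk for known $C$ is $\Theta(C\log K)$. For unknown $C$, they obtained $O(C^2+C\log K)$ using the Exponentially Weighted Average (EWA) algorithm. Anonymous (n.d., Theorem 3) improved this to
$$O\big((C+1)\log(e+C)\log K\big) \tag{1}$$
by restarting EWA on a doubling schedule; see also Sima et al. (2026).

That proof of (1) treats the noisy risk and the effect of corruption separately. The first is handled by a classical first-order regret bound. The second is bounded by $C\sum_k\max_t\hat p_t[k]$, where $\hat p_t$ is the learner's distribution. This sum is then estimated by sorting the experts by the times at which their probabilities peak, comparing weights taken at different times, and telescoping a logarithmic potential along the sorted list. This prompts a question:

> *Can the true risk be bounded directly, with neither a regret bound nor an estimate of peak probabilities?*

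**Summary of results.** It can. We cut time into blocks in which the total weight changes by at most a factor of two. Inside a block, normalization can be ignored, so each expert can be treated alone. Its weighted true loss is at most $O(C+1)$ times its weight at the start of the block. Each block therefore costs $O(C+1)$ (Lemma 2), and counting blocks gives (1) (Theorem 1).

Anonymous (n.d.) also asks whether the factor $\log(e+C)$ can be removed. Section 3.3 answers this question and is not needed for Theorem 1.

**Highlights.** This paper provides:

(i) a complete proof of (1), in Sections 3.1 and 3.2, whose only analytic ingredient is $e^u\ge 1+u$;

(ii) the optimal overhead for not knowing the budget, which as a function of $C$ alone is $\Theta(\log C/\log\log C)$.

### 1.1 Other related works

Counting constant-factor drops in total weight is the idea behind the Halving and Weighted Majority mistake bounds (Littlestone, 1988; Littlestone & Warmuth, 1994). Charging observed loss to lost weight is the basic step in the analysis of Hedge (Freund & Schapire, 1997). Algorithm 1 and the bound (1) are due to Anonymous (n.d.), whose proof also uses the monotonicity of the weights. Our contribution to the proof is to grant the adversary its whole budget afresh in every block, so that one count pays for both the observed loss and the corruption.

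Amir et al. (2020) study stochastic losses under the stronger constraint $\sum_t\|\ell_t-\tilde\ell_t\|_\infty\le C$. Our lower bound in Section 3.3 combines the halving construction in Anonymous (n.d., Appendix A) with the familiar device of giving the same feedback explanations with different budgets. See Castiglioni & Stradi (2026, Section 6) for an argument of the latter kind in pricing.

## 2 Problem formulation and preliminaries

There are $K\ge2$ experts and $T$ rounds. In round $t$, the learner chooses a distribution $\hat p_t$ on $[K]$ as a function of its past observations. It pays $\langle\hat p_t,\ell_t\rangle$ for a hidden *true* loss vector $\ell_t\in[0,1]^K$, and then observes a *noisy* vector $\tilde\ell_t\in[0,1]^K$. Its risk is $\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle$. For a budget $C\ge0$, we assume:

**(A1)** Some expert $k^*$ has $\sum_{t=1}^T\ell_t[k^*]=0$.

**(A2)** Every expert $k$ has $\sum_{t=1}^T|\ell_t[k]-\tilde\ell_t[k]|\le C$.

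Write $\tilde L_t^*:=\min_k\sum_{s\le t}\tilde\ell_s[k]$, with $\tilde L_0^*=0$. Applying (A2) to $k^*$ gives
$$\tilde L_t^*\le C\qquad\text{for all }t. \tag{2}$$

**Exponentially Weighted Average (EWA).** EWA with learning rate $1/L$, where $L>0$, starts with all weights equal to $1$ and uses
$$W_t:=\sum_{k=1}^K w_k^t,\qquad \hat p_t[k]=\frac{w_k^t}{W_t},\qquad w_k^{t+1}=w_k^t\,e^{-\tilde\ell_t[k]/L}. \tag{3}$$
We analyze the following restart scheme, which is Algorithm 2 of Anonymous (n.d.).

> **Algorithm 1** (EWA with doubling restarts)
>
> Set $m\leftarrow1$, $L_1\leftarrow1$, and all weights to $1$. For $t=1,\dots,T$:
>
> 1. If $\tilde L_{t-1}^*\ge2L_m$, set $m\leftarrow m+1$, then set $L_m\leftarrow\tilde L_{t-1}^*$ and reset all weights to $1$.
> 2. Play round $t$ according to (3) with $L=L_m$.

*Epoch $m$* consists of the rounds played with index $m$. The benchmark is the following known lower bound (Papagiannis et al., 2025; Anonymous, n.d., Lemma 2). Appendix A contains a proof.

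**Lemma 1 (Lower bound).** *Let $C\ge1$ be an integer and let $T\ge C\lfloor\log_2K\rfloor$. Every learner, even one that knows $C$, has risk at least $\frac12C\lfloor\log_2K\rfloor$ on some losses satisfying (A1) and (A2).*

## 3 Main results

We first bound the risk of a single run of EWA and then sum over epochs.

### 3.1 A halving analysis of EWA

**Lemma 2.** *Assume (A2). Run EWA with learning rate $1/L$ on an interval $I$ of rounds, starting from unit weights. If $W_t\ge\delta>0$ for all $t\in I$, then*
$$\sum_{t\in I}\langle\hat p_t,\ell_t\rangle\le 2(C+L+1)\log_2\frac{2K}{\delta}.$$

*Proof.* Cut $I$ into consecutive blocks: a block that begins at round $s$ continues as long as $W_t\ge W_s/2$. The total weight starts at $K$, stays at least $\delta$, and at least halves from the start of one block to the start of the next. Hence there are at most $\log_2(2K/\delta)$ blocks.

Fix a block $B$ with first round $s$, and fix an expert $k$. For $x\in[0,1]$, the inequality $e^{x/L}\ge1+x/L$ gives $1-e^{-x/L}\ge x/(L+x)\ge x/(L+1)$. Thus $w_k^t\tilde\ell_t[k]\le(L+1)(w_k^t-w_k^{t+1})$. Since weights never increase, every $t\in B$ satisfies
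$$w_k^t\,\ell_t[k]\;\le\;(L+1)\big(w_k^t-w_k^{t+1}\big)+w_k^s\,\big|\ell_t[k]-\tilde\ell_t[k]\big|.$$
Sum over $t\in B$. The first term telescopes to at most $(L+1)w_k^s$, and the second sums to at most $Cw_k^s$ by (A2). Therefore
$$\sum_{t\in B}\langle\hat p_t,\ell_t\rangle\le\frac{2}{W_s}\sum_{k=1}^K\sum_{t\in B}w_k^t\,\ell_t[k]\le\frac{2}{W_s}\sum_{k=1}^K(C+L+1)\,w_k^s=2(C+L+1).$$
Multiplying by the number of blocks proves the lemma. □

### 3.2 The risk bound for unknown $C$

**Theorem 1.** *For every $C\ge0$ and all losses satisfying (A1) and (A2), Algorithm 1, which uses neither $C$ nor $T$, has risk*
$$\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle\;\le\;4(C+1)\,\log_2(2C+2)\,\log_2(16K)\;=\;O\big((C+1)\log(e+C)\log K\big).$$

*Proof.* The restart rule and (2) give $2^{m-1}\le L_m\le C+1$. So there are at most $\log_2(2C+2)$ epochs.

Every round $t$ of epoch $m$ has $\tilde L_{t-1}^*<2L_m$, because either the test in step 1 failed or $L_m$ was just set to $\tilde L_{t-1}^*$. An expert attaining $\tilde L_{t-1}^*$ has thus received noisy loss less than $2L_m$ since the epoch began. Its weight exceeds $e^{-2}>1/8$, and hence $W_t\ge1/8$.

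By Lemma 2 with $L=L_m\le C+1$ and $\delta=1/8$, each epoch costs at most $4(C+1)\log_2(16K)$. Summing over epochs proves the theorem. □

The bound holds for each individual pair of loss sequences, so it also covers adaptive adversaries. Together with Lemma 1, it gives the minimax rate $\tilde\Theta(C\log K)$ for unknown $C\ge1$.

**Remark 1 (Fixed learning rates).** For EWA with any fixed rate $\eta>0$, take $L=1/\eta$ and $\delta=e^{-\eta\tilde L_T^*}$ in Lemma 2. The risk is at most
$$2\Big(C+1+\frac1\eta\Big)\Big(\log_2(2K)+\frac{\eta\tilde L_T^*}{\ln2}\Big).$$
For $C\ge1$, (2) shows that this is $O\big(\frac{\ln K}{\eta}+\eta C\tilde L_T^*+C\ln K\big)$. This recovers Theorem 1 of Anonymous (n.d.) in that range, including the bound $O(C\log K)$ at $\eta=1/C$.

### 3.3 The price of not knowing $C$

In Lemma 2, the term $C$ is paid in every epoch, while the sum of the terms $L_m$ is dominated by the last one. This suggests letting the thresholds grow faster.

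**Proposition 1 (Factorial thresholds).** *In step 1 of Algorithm 1, replace $L_m\leftarrow\tilde L_{t-1}^*$ by $L_m\leftarrow m!$. Under (A1) and (A2) with $C\ge3$, the risk is*
$$O\Big(C\log K\cdot\frac{\log C}{\log\log C}\Big).$$

*Proof.* We check by induction on $t$ that $\tilde L_{t-1}^*<2L_m$ still holds throughout epoch $m$. This is immediate in a round without a restart. If round $t$ opens epoch $m\ge2$, then
$$\tilde L_{t-1}^*\le\tilde L_{t-2}^*+1<2(m-1)!+1\le2\,m!.$$
So Lemma 2 again applies with $\delta=1/8$.

Let $M$ be the number of epochs. The restart rule and (2) give $(M-1)!\le C$. Hence $M=O(\log C/\log\log C)$ and $\sum_{m\le M}m!\le2\,M!\le2MC$. The risk is at most
$$2\log_2(16K)\sum_{m=1}^M(C+m!+1)\le8MC\log_2(16K).\qquad\square$$

The next result, proved in Appendix B, shows that this overhead is necessary.

**Theorem 2 (Lower bound for unknown $C$).** *Let $M\ge3$ and $q\ge1$ be integers, and put $N:=(Mq)^M$. Let $K\ge M2^q$ and $T\ge MqN$. For every learner that is not told the budget, there are a budget $C\in[2,3N]$ and losses satisfying (A1) and (A2) on which its risk is at least $MqC/12$.*

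Indeed, suppose that $f$ is nondecreasing and that, for all $K$ and $T$, some learner has risk at most $f(C)\,C\log_2K$ simultaneously for all $1\le C\le T$. Apply Theorem 2 with $q=\lceil\log_2M\rceil$ and $K=4^q$. Since $3N\le M^{3M}$, we get $f(M^{3M})\ge M/24$ for every $M\ge3$. Thus $f(C)=\Omega(\log C/\log\log C)$. In particular, risk $O(C\log K)$ with an absolute constant is impossible when $C$ is unknown.

## 4 Conclusion

The bound for corrupted experts with an unknown budget is a product of three factors: $O(\log(e+C))$ epochs, $O(\log K)$ halvings per epoch, and cost $O(C+1)$ per halving. The same count with factorial thresholds gives the best possible overhead that depends on $C$ alone. Our lower bound lets $K$ grow with the range of budgets, and we have not determined the optimal overhead as a joint function of $C$ and $K$.

## References

Idan Amir, Idan Attias, Tomer Koren, Yishay Mansour, and Roi Livni. Prediction with corrupted expert advice. *Advances in Neural Information Processing Systems*, 33:14315–14325, 2020.

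Anonymous. Tight bounds for online learning with adversarially corrupted experts. Manuscript under review, n.d.

Matteo Castiglioni and Francesco Emanuele Stradi. Decoupling corruption and horizon in robust contextual pricing. arXiv:2607.11210, 2026.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

Nikolaos Papagiannis, Wojciech Szpankowski, and Changlong Wu. Online learning with nasty experts. In *IEEE International Symposium on Information Theory (ISIT)*, 2025.

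Jin Sima, Nikolaos Papagiannis, Changlong Wu, and Wojciech Szpankowski. Tight bounds for online learning with adversarially corrupted experts and the limits of adaptive-rates EWA. Manuscript, 2026. URL `https://www.cs.purdue.edu/homes/spa/papers/nasty2026.pdf`.

## A Proof of Lemma 1

Let $q=\lfloor\log_2K\rfloor$, and start with an active set $S$ of $2^q$ experts. Play $q$ phases of $C$ rounds each, and set all later losses to zero. During a phase, the noisy loss is $0$ on $S$ and $1$ elsewhere. At its end, rank the members of $S$ by the total probability they received during the phase, and discard the top half. Define the true loss in that phase to be $0$ on the retained half and $1$ elsewhere. The learner's distributions depend only on the noisy losses, so both sequences can be computed before play begins.

The last survivor satisfies (A1). An expert's true and noisy losses differ only in the phase at whose end it is discarded, so (A2) holds. In each phase the retained half receives total probability at most $C/2$, so the learner pays at least $C/2$. The risk is therefore at least $qC/2$. □

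## B Proof of Theorem 2

**Construction.** Fix disjoint groups $G_1,\dots,G_M$ of $2^q$ experts each. There are $M$ stages, each made of $q$ phases of $N$ rounds, and all later losses are zero. Put
$$\varepsilon_m:=\frac{(Mq)^m}{qN}\le1,\qquad m\in[M].$$
Stage $m$ starts with active set $G_m$. During each of its phases, the noisy loss is $0$ on the active set and $\varepsilon_m$ elsewhere. At the end of the phase, discard the half of the active set that received the most probability during the phase, as in Appendix A. One expert $k_m\in G_m$ survives the stage.

Each expert receives noisy loss at most $qN\varepsilon_m=(Mq)^m$ in stage $m$. Let $a_m$ be the learner's probability of the current active set, summed over the $qN$ rounds of that stage. We choose the true losses according to these numbers.

**Case 1: $a_m\le qN/2$ for some $m$.** Replace all noisy losses after stage $m$ by zero, which does not affect play through that stage. Set $\ell_t=\tilde\ell_t$ in stage $m$ and $\ell_t=0$ in all other rounds. Then $k_m$ satisfies (A1). Corruption occurs only before stage $m$, and each expert's total is at most $\sum_{i=1}^{m-1}(Mq)^i$. So (A2) holds with $C:=2(Mq)^{m-1}\in[2,3N]$. The risk is
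$$\varepsilon_m(qN-a_m)\ge\frac{(Mq)^m}{2}=\frac{MqC}{4}.$$

**Case 2: $a_m>qN/2$ for every $m$.** In every round of a phase, give true loss $1$ to the experts discarded at its end and $0$ to all others. Then $k_1$ satisfies (A1). Each expert is discarded at most once, so its total true loss is at most $N$. Its total noisy loss is at most $\sum_{i=1}^M(Mq)^i\le2N$. Hence (A2) holds with $C:=3N$. In each phase, the discarded experts receive at least half of the total probability placed on the active set. The risk is therefore at least
$$\frac12\sum_{m=1}^Ma_m\ge\frac{MqN}{4}=\frac{MqC}{12}.\qquad\square$$
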